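\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,tikz}
\usetikzlibrary{arrows.meta}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{setting}{Setting}[section]
\numberwithin{equation}{section}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}

\title{Stable and Minimax Blankets\\ with Hidden Variables and Cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fully observed acyclic causal model, the stable blanket is the best set of predictors whose relation to the response is unaffected by interventions. With hidden variables and cycles it splits into a family of stable frontiers, and Xiang (2026) gave a sufficient condition for these to coincide. We give a necessary and sufficient condition that can be tested in polynomial time. We also characterize the graphs in which one stable set predicts at least as well as all others, and show that recognizing them is coNP-complete. Our main result is a blanket that exists and is unique in every directed mixed graph, for every choice of intervened predictors. Suppose that the possible interventions include disconnecting any of the targets from their causes. Then a set of predictors attains the minimax risk in every model if and only if it contains this \emph{minimax blanket}, which can be computed in linear time. As a consequence, we obtain an exact graphical criterion for stable prediction to be worst-case optimal among all prediction functions.
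\end{abstract}

\section{Introduction}

A regression function fitted in one environment can be of little use in another, because interventions change the mechanisms that generate some of the predictors. Stabilized regression \cite{Pfister21} responds by using only intervention-stable sets, that is, sets of predictors that separate the response $Y$ from the interventions. In a directed acyclic graph (DAG), one such set, the stable blanket, is at least as informative as all others.

Xiang \cite{Xiang26} extended the construction to directed mixed graphs (DMGs), which allow hidden variables and cycles. There it depends on a choice of colliders, and each choice gives a \emph{stable frontier}. The stable blanket is defined when all choices give the same frontier. Theorem~5.22 of \cite{Xiang26} is a sufficient condition for this, and the paper observes in the acyclic case that its condition can be weakened. This leaves three questions. When exactly is the frontier unique? When is one frontier the best? And which predictors should be used if no frontier is best, or if there is no stable set at all?

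We approach the last question through the worst-case risk, and Figure~\ref{fig:intro} shows that the answer can differ from both familiar blankets. The stable blanket discards $X^2$, although $X^2$ may be an almost exact copy of $Y$ in every environment. The Markov blanket includes $X^3$, which an intervention can render useless without affecting any other variable. Neither includes $X^4$, which can reveal which mechanism is currently acting on $X^1$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=Stealth,thick,
 o/.style={circle,draw,minimum size=9mm,inner sep=0pt},
 i/.style={rectangle,draw,minimum size=8mm,inner sep=0pt}]
\node[o] (x4) at (0,0) {$X^4$};
\node[o] (x5) at (2,0) {$X^5$};
\node[o,double] (y) at (4,0) {$Y$};
\node[o] (x1) at (5,1.6) {$X^1$};
\node[o] (x2) at (6,0) {$X^2$};
\node[o] (x6) at (8,0) {$X^6$};
\node[o] (x3) at (10,0) {$X^3$};
\node[i] (i1) at (0,1.6) {$I^1$};
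\node[i] (i2) at (3,1.6) {$I^2$};
\node[i] (i3) at (10,1.6) {$I^3$};
\foreach \a/\b in {x4/x5,x5/y,y/x1,y/x2,x1/x2,i1/x4,i2/x1,i3/x3}
 \draw[->] (\a) -- (\b);
\draw[->,bend left=20] (x2) to (x6);
\draw[->,bend left=20] (x6) to (x2);
\draw[<->] (x6) -- (x3);
\end{tikzpicture}
\caption{The stable blanket is $\{X^5\}$, the Markov blanket is $\{X^1,X^2,X^3,X^5,X^6\}$, and the minimax blanket is $\{X^1,X^2,X^4,X^5,X^6\}$.}
\label{fig:intro}
\end{figure}

The worst-case behavior of stable predictors has been studied before. Rojas-Carulla et al.\ \cite{Rojas18} prove optimality over all distributions that share a given conditional law, a family that depends on the chosen set. Subbaswamy et al.\ \cite{Subbaswamy19} build stable predictors from interventional distributions, and Liu et al.\ \cite{Liu23} give a sufficient condition on a DAG for the largest of these to be optimal. Closest to our main result is the work of K\"uhne, Schur and Peters \cite{Kuhne26}. For DAGs, they give sufficient conditions for the stable blanket to be minimax among all measurable predictors, with examples showing that the conditions cannot simply be dropped. In an appendix they apply stable frontiers to acyclic models with hidden variables. Invariance under hidden variables is also treated in \cite{Borriero26}, with the aim of finding the observed parents of $Y$. The question of whether one stable set is always best has a well-studied counterpart for adjustment sets \cite{Runge21,Uniform26}. We know of no earlier description of the predictors that are needed for minimax prediction, even for DAGs.

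\paragraph{Contribution}
All results hold for arbitrary DMGs, and interventions may act on any predictors. First, we replace the sufficient condition of \cite[Theorem~5.22]{Xiang26} by an exact one (Theorem~\ref{thm:unique}). Second, we determine when a best stable set exists and how hard this is to decide (Theorems~\ref{thm:optimal} and~\ref{thm:hard}). Third, and most importantly, we construct the unique smallest set that attains the minimax risk in all models closed under knockouts, with no condition on the graph (Theorem~\ref{thm:main}). Fourth, we characterize the graphs in which this set is stable (Theorem~\ref{thm:stable}). For DAGs, the last criterion reduces to the condition of \cite{Liu23}.

\paragraph{Outline}
Section~2 fixes the notation and the setting. Section~3 treats the uniqueness of the stable frontier, and Section~4 compares stable sets by their risks. Section~5 introduces the minimax blanket. Section~6 discusses the scope of the results.

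\section{Preliminaries}

\subsection{Directed Mixed Graphs}

Let $\G$ be a DMG without self-loops on $V=P\cup\{Y\}$, where $P=\{1,\ldots,p\}$ indexes the predictors. Let $T\subseteq P$ be the set of intervention \emph{targets}. We write $pa$, $ch$, $an$ and $de$ for parents, children, ancestors and descendants, and count every node among its own ancestors and descendants. The strongly connected component (SCC) of $u$ is $scc(u)=an(u)\cap de(u)$. We call $A\subseteq V$ \emph{ancestral} if $an(A)=A$ and $Y\in A$. Such a set is a union of SCCs.

\begin{definition}[Core, Blanket and Boundary]
There is a \emph{link} from $u$ to $w$ if $u\leftrightarrow w$, if $scc(u)=scc(w)$, or if $u=Y$ and $Y\to w$. The \emph{core} $D(A)$ of an ancestral set $A$ consists of the nodes that can be reached from $Y$ by links without leaving $A$. The \emph{blanket} of $A$ is
\[
B(A)=\bigl(D(A)\cup pa(D(A))\bigr)\setminus\{Y\}.
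\]
The \emph{boundary} $\partial A$ consists of the nodes outside $A$ that receive a link from $D(A)$.
\end{definition}

Thus $B(A)$ is the Markov blanket of $Y$ in the subgraph induced by $A$ \cite[Proposition~5.7]{Xiang26}. Each node of $\partial A$ is a child of $Y$ or is joined to $D(A)$ by a bidirected edge. Following a sequence of links from $Y$ shows that, for ancestral sets $A$ and $A'$,
\begin{align}
D(A)\subseteq A'\ &\Longrightarrow\ D(A)\subseteq D(A'),\label{eq:mono}\\
D(A)\cap\partial A'=\emptyset\ &\Longrightarrow\ D(A)\subseteq D(A').\label{eq:trap}
\end{align}
In both cases $B(A)\subseteq B(A')$ as well.

A \emph{chain} is a sequence $C_1,\ldots,C_k$ of SCCs such that $C_1$ contains $Y$ or a child of $Y$, and consecutive members are different and joined by a bidirected edge. As in \cite[Section~5]{Xiang26}, members may recur. A node $u$ lies in $D(A)$ if and only if some chain inside $A$ ends in $scc(u)$. In a shortest such chain the members are distinct, and only $C_1$ can contain $Y$.

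\subsection{Separation Criteria}

Let $\G_I$ be $\G$ with an additional node $I$ and edges $I\to t$ for $t\in T$. A set $S\subseteq P$ is \emph{stable} if it $\sigma$-separates $I$ from $Y$ in $\G_I$. Using several intervention nodes gives the same notion, since an open path can be cut at its last intervention node. An ancestral set $A$ is called stable if $A\setminus\{Y\}$ is.

We use $\sigma$-separation only through two known facts. The \emph{acyclification} of a DMG has an edge $u\to w$ when $u\in pa(scc(w))\setminus scc(w)$. It has an edge $u\leftrightarrow w$, for $u\neq w$, when $scc(u)$ and $scc(w)$ are equal or joined by a bidirected edge. A \emph{collider path} is a path whose interior nodes, if any, are all colliders.
\begin{enumerate}[(F1)]
\item $\sigma$-separation in a DMG is equivalent to $m$-separation in its acyclification \cite{Forre17}, \cite[Appendix~A.2]{Bongers21}.
\item In an acyclic DMG, form the undirected graph on $an(\{a,b\}\cup S)$ in which two nodes are adjacent if a collider path inside this set joins them. Then $S$ $m$-separates $a$ and $b$ if and only if it separates them in this undirected graph \cite{Richardson03}.
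\end{enumerate}

\subsection{Structural Causal Models and Risks}

We write $X=X^P$ and $X^Y=Y$. Hidden variables are absorbed into the exogenous variables of a structural causal model (SCM).

\begin{setting}\label{setting}
A \emph{model} on $(\G,T)$ is a family of SCMs $\mathcal S_e$, indexed by an arbitrary nonempty set $\mathcal E$ of environments, of the form
\[
X^v=f^v(X^{pa(v)},\varepsilon^v)\quad(v\notin T),\qquad
X^v=f^v_e(X^{pa(v)},\varepsilon^v,I_e)\quad(v\in T).
\]
Each $\varepsilon^v$ is a subvector of a finite vector $\varepsilon$ of independent variables whose law does not depend on $e$. For $u\neq v$, the subvectors $\varepsilon^u$ and $\varepsilon^v$ overlap only if $u\leftrightarrow v$. The intervention variable $I_e$ is independent of $\varepsilon$. All spaces are standard Borel, $Y$ is real, and the functions are measurable and may ignore arguments. Each $\mathcal S_e$ is uniquely solvable with respect to each SCC $C$ of $\G$ in the sense of \cite{Bongers21}: for almost every value of the exogenous variables, the equations of $C$ are equivalent to setting $X^C$ equal to a measurable function of the other variables on which they depend.
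\end{setting}

Solving each SCC turns $\mathcal S_e$ into an acyclic SCM, which we call its \emph{solved form}. For $S\subseteq P$, let $\F_S$ be the set of measurable real functions of $X^S$. We put
\[
R_e(f)=\Ex_e\bigl(Y-f(X)\bigr)^2,\qquad
\rho_e(S)=\inf_{f\in\F_S}R_e(f),\qquad
\rho(S)=\inf_{f\in\F_S}\sup_{e\in\mathcal E}R_e(f),
\]
with values in $[0,\infty]$. The number $\rho(P)$ is the \emph{minimax risk}.

\section{Stable Blanket in DMGs}

\subsection{Intervention-Stable Sets}

We begin with a version of the classical inducing path argument \cite{Richardson02}.

\begin{proposition}\label{prop:stable}
An ancestral set $A$ is stable if and only if $D(A)\cap T=\emptyset$, and then $B(A)$ is stable. If $S\subseteq P$ is stable, then so is $an(S\cup\{Y\})$.
\end{proposition}

\begin{proof}
Let $\mathcal H$ be the acyclification of $\G_I$. Suppose that $D(A)\cap T=\emptyset$ and $B(A)\subseteq S\subseteq A\setminus\{Y\}$. The $\mathcal H$-ancestors of $\{I,Y\}\cup S$ lie in $A\cup\{I\}$. A collider path of $\mathcal H$ that starts at $Y$ and stays in this set has its interior in $D(A)$, and it ends in $D(A)$ or at a $\G_I$-parent of $D(A)$. As $I$ is not such a parent, the path ends in $B(A)\subseteq S$. By (F1) and (F2), $S$ is stable.

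Next let $S\subseteq P$ and $A=an(S\cup\{Y\})$, and suppose that $D(A)$ contains a target. We pick a node $r(C)$ in each SCC $C\subseteq A$. If $C$ meets $S\cup\{Y\}$, we pick a node of this set, with preference for $Y$. Otherwise we pick a node with a child in $A\setminus C$. By backward induction on a topological order of the SCCs, each $r(C)$ is an $\mathcal H$-ancestor of $S\cup\{Y\}$. A shortest chain $C_1,\ldots,C_k$ in $A$ that reaches a target gives the collider path
\[
I\to r(C_k)\leftrightarrow\cdots\leftrightarrow r(C_1)\leftarrow Y
\]
in $\mathcal H$, where the last edge is omitted if $r(C_1)=Y$. By (F1) and (F2), $S$ is not stable. The two paragraphs together give all the claims.
\end{proof}

By \eqref{eq:mono}, ancestral subsets of stable ancestral sets are stable. In particular, a stable set exists if and only if $an(Y)$ is stable.

\subsection{Uniqueness of the Stable Frontier}

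\begin{definition}[Stable Frontier]\label{def:frontier}
A chain is \emph{intervened} if its last member contains a target. A member $C_j$ of an intervened chain is a \emph{collider} of it if $C_j\cap an(Y)=\emptyset$ and no directed edge leads from $C_j$ to $C_{j-1}$ or $C_{j+1}$, where these exist. Let $E^\circ$ be the set of all colliders of intervened chains. A set $E\subseteq E^\circ$ is \emph{eligible} if it contains a collider of every intervened chain. Its \emph{stable frontier} is $B(A_E)$, where $A_E=V\setminus\bigcup_{C\in E}de(C)$.
\end{definition}

Section~5 of \cite{Xiang26} assumes that no intervened chain contains $scc(Y)$. In that case the intervened chains are its intervened component districts, and $B(A_E)$ is its frontier $SF_I(Y,E)$ by \cite[Theorem~5.18]{Xiang26}. We do not need the assumption. The next statement corresponds to \cite[Theorem~5.16 and Proposition~5.20]{Xiang26}.

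\begin{proposition}\label{prop:cover}
For every eligible $E$, the set $A_E$ is ancestral and stable. Every stable ancestral set is contained in $A_E$ for some eligible $E$.
\end{proposition}

\begin{proof}
The set $A_E$ is closed under ancestors and contains $Y$. It contains no intervened chain, so its core has no target.

Let $A$ be stable and ancestral, and let $E$ consist of the members of $E^\circ$ outside $A$. Then $A\subseteq A_E$. Every intervened chain has members outside $A$. Among them, let $C$ be the last in a topological order of the SCCs. Any other SCC that receives a directed edge from $C$ lies outside $A$ and comes later, so it is not in the chain. Also $an(Y)\subseteq A$. Hence $C$ is a collider of the chain, and $E$ is eligible.
\end{proof}

\begin{theorem}\label{thm:unique}
Suppose that a stable set exists, and let $A^\circ=A_{E^\circ}$. All eligible sets have the same stable frontier if and only if
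\begin{equation}\label{eq:unique}
D\bigl(an(\{Y,w\})\bigr)\cap T\neq\emptyset\qquad\text{for every }w\in\partial A^\circ.
\end{equation}
The stable blanket is then $B(A^\circ)$. The condition can be tested in polynomial time.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cover}, eligible sets exist. Hence $E^\circ$ is eligible, and $A^\circ\subseteq A_E$ for every eligible $E$. If \eqref{eq:unique} holds, no stable ancestral set meets $\partial A^\circ$. Then \eqref{eq:mono} and \eqref{eq:trap} give $D(A_E)=D(A^\circ)$ for every eligible $E$.

If \eqref{eq:unique} fails at $w$, then $an(\{Y,w\})$ is stable and lies in some $A_E$. The node $w$ receives a link from $D(A^\circ)\subseteq D(A_E)$, so $w\in B(A_E)$. But $w\notin A^\circ$, so $w\notin B(A^\circ)$.

For the running time it suffices to compute $E^\circ$. Whether a member of a chain is a collider depends only on it and its at most two neighbors in the chain. There are $O(|V|^3)$ such configurations. Since members may recur, two reachability tests decide whether a configuration extends backward to a first member and forward to a target.
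\end{proof}

\begin{example}
Take the edges $3\to Y\to1\leftrightarrow2$ and $T=\{1,2\}$. An eligible set must contain $\{1\}$ and may contain $\{2\}$, so $A_E$ depends on $E$. The hypothesis of \cite[Theorem~5.22]{Xiang26}, which makes $A_E$ independent of $E$, therefore fails. However, $\partial A^\circ=\{1\}$ and \eqref{eq:unique} holds. The stable blanket is $\{3\}$.
\end{example}

\section{Optimal Stable Sets}

To compare risks, we show that a blanket carries all the relevant information and that none of its nodes can be spared. Both tools are stated in the generality needed for Section~5.

\subsection{Conditional Laws Shared by All Environments}

The following is the rectangle property of two-party protocols. For measurably indexed environments, statements of this type follow from Forr\'e's Markov property for models with input nodes \cite{Forre21}. The direct proof requires no structure on $\mathcal E$.

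\begin{proposition}\label{prop:kernel}
Consider a family of acyclic SCMs on a disjoint union $W_1\cup W_2$, with a common topological order. Suppose that the exogenous variables $\eta_1$ and $\eta_2$ used by the two parts are independent, and that the equations of $W_1$ and the law of $\eta_1$ are common to the family. Let $N$ contain every node that is read by an equation of the opposite part. Then there is one Markov kernel $\kappa$ such that, in every member of the family, $\kappa(\cdot\mid X^N)$ is the conditional law of $X^{W_1}$ given $(X^N,X^{W_2})$.
\end{proposition}

\begin{proof}
List the variables of $N$ in topological order as $O_1,\ldots,O_n$, and substitute the equations of all other nodes. If $O_j$ belongs to $W_i$, it becomes a function of $(\eta_i,O_1,\ldots,O_{j-1})$. Likewise, $X^{W_i}$ becomes a function of $(\eta_i,X^N)$. For $i=1$ these functions are common to the family.

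We claim that the law of $\eta_1$ given $(O_1,\ldots,O_j,\eta_2)$ is $\kappa_j(\cdot\mid O_1,\ldots,O_j)$ for a common kernel $\kappa_j$. For $j=0$, take the law of $\eta_1$. If $O_{j+1}$ belongs to $W_2$, it is a function of the variables already conditioned on, and we keep $\kappa_j$. If it belongs to $W_1$, then $\kappa_j$ yields a common kernel for the law of $(\eta_1,O_{j+1})$ given $(O_1,\ldots,O_j,\eta_2)$, and this kernel does not involve $\eta_2$. On standard Borel spaces, every Markov kernel $k(da,db\mid x)$ factors into Markov kernels as $k(da\mid b,x)\,k(db\mid x)$; see \cite{Forre21}. The first factor serves as $\kappa_{j+1}$. Finally, $\kappa$ is the image of $\kappa_n$ under the function that gives $X^{W_1}$.
\end{proof}

\begin{corollary}\label{cor:regression}
For every model and every stable ancestral set $A$, there is a $g_A\in\F_{B(A)}$ with $R_e(g_A)=\rho_e(A\setminus\{Y\})$ for all $e$.
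\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:kernel} to the solved forms restricted to $A$, with $W_1=D(A)$, $W_2=A\setminus D(A)$ and $N=B(A)$. This is possible because $W_1$ has no target, no bidirected edge joins the two parts, and $W_2$ has no child of $Y$. The law of $Y$ given $X^{A\setminus\{Y\}}$ is thus a common kernel evaluated at $X^{B(A)}$. Let $g_A$ be its mean where its second moment is finite, and zero elsewhere. This choice minimizes the conditional risk at every point.
\end{proof}

\subsection{Models in Which a Given Predictor Is Needed}

We transmit a random sign from $Y$ to the predictors in such a way that it can only be read from all participating nodes together. Parity constructions of this kind are familiar from the theory of identification \cite{Shpitser06}. Inside a cycle we use the Jacobian of the equations, whose role as a source of dependence goes back to Spirtes \cite{Spirtes95}.

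Let $\mathbb T=\mathbb R/\mathbb Z$, and let $\tau(z)$ be the distance from $z$ to $0$. Its slope $s(z)$ is $1$ on $[0,1/2)$ and $-1$ on $[1/2,1)$. For a vector $z$ with entries in $\mathbb T$, put $\chi(z)=\prod_j s(z_j)$. Densities refer to the uniform law. A system of equations is \emph{simple} if every subsystem has a unique, measurable solution for all values of the remaining variables.

\begin{proposition}\label{prop:loop}
Let $C$ be an SCC or a single node, let $a,b\in C$, and let $0<\theta<1$. There is a simple system for variables $Z^u\in\mathbb T^{n_u}$, $n_u\geq1$, $u\in C$, with two inputs $h,h'\in\{-1,1\}$, whose solution has density $1+\theta hh'\chi(z^C)$. The equation of $Z^u$ reads only private noise, the variables of $pa(u)\cap C$, the input $h$ if $u=a$, and the input $h'$ if $u=b$.
\end{proposition}

\begin{proof}
If $|C|>1$, take a closed directed walk $u_1\to\cdots\to u_n\to u_1$ through all nodes of $C$. Otherwise let $n=1$ and let $u_1$ be the only node. Give $u_j$ a coordinate $z_j$ with the equation
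\[
z_j=\omega_j+c_j\tau(z_{j-1})\pmod 1,\qquad z_0=z_n,
\]
where the $\omega_j$ are independent and uniform on $\mathbb T$. Start with $c_j=\theta^{1/n}$. Multiply $c_1$ by $-1$, one coefficient located at $a$ by $h$, and one located at $b$ by $h'$. Then $\prod_jc_j=-\theta hh'$.

Every subsystem is a contraction in the maximum metric, so it has a unique solution, which is continuous in the remaining variables. For $n=1$ we use this solution as the equation, so that no self-loop arises. The map $z\mapsto\omega$ is a bijection of $\mathbb T^n$. It is affine on each box on which all $s(z_j)$ are constant, with determinant
\[
1-\prod_jc_js(z_{j-1})=1+\theta hh'\chi(z)>0.
\]
The change of variables formula gives the density.
\end{proof}

\begin{proposition}\label{prop:relay}
Let $A$ be ancestral, $v\in B(A)\cup\partial A$ and $0<\gamma<1$. There are a set $L$ with $\{Y,v\}\subseteq L\subseteq D(A)\cup\{v\}$ and a simple system for torus-valued variables $Z^u$, $u\in L$, with the following properties. Write $\beta=\chi(Z^Y)$ and $\delta=\chi(Z^{L\setminus\{Y\}})$.
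\begin{enumerate}[(i)]
\item Some bidirected edges carry independent uniform signs. The equation of $Z^u$ reads only private noise, the variables of $pa(u)\cap L$, and the signs on edges at $u$. If $v\in\partial A$, no equation reads $Z^v$.
\item The density of $Z^L$ is $1+\gamma\chi(z^L)$. In particular, $Z^{L\setminus\{v\}}$ is uniform.
\item We have $\Ex[\beta\delta]=\gamma$ and $\Ex[\delta]=0$. This remains true if any of the signs on edges not incident to $Y$ are fixed at arbitrary values.
\end{enumerate}
We call this system a \emph{relay} for $(A,v)$.
\end{proposition}

\begin{proof}
We choose disjoint blocks $C_1,\ldots,C_k$ according to the position of $v$.
\begin{enumerate}[(a)]
\item If $v\in D(A)$, take a shortest chain in $A$ that reaches $v$.
\item If $v\in B(A)\setminus D(A)$, take a shortest chain in $A$ that reaches a child of $v$.
\item If $v\in\partial A$ is a child of $Y$, take the single block $\{v\}$.
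\item For any other $v\in\partial A$, take a shortest chain in $A$ that reaches a node $u$ with $u\leftrightarrow v$, and append the block $\{v\}$.
\end{enumerate}
Let $L_1,\ldots,L_k$ be the blocks after adding $Y$ to the first and $v$ to the last. These sets are disjoint, and $L$ is their union.

For $1\le j<k$, put a uniform sign $h_j$ on a bidirected edge between $C_j$ and $C_{j+1}$. Set $h_0=h_k=1$ and $\theta=\gamma^{1/k}$. Apply Proposition~\ref{prop:loop} to each $C_j$, with the inputs $h_{j-1}$ and $h_j$ entering at the endpoints of the chosen edges. We make two modifications. If $Y\notin C_1$, let $Z^Y$ be uniform noise on $\mathbb T$, and let a child of $Y$ in $C_1$ use $\chi(Z^Y)$ as the first input. If $v\notin C_k$, let $Z^v$ be uniform noise on $\mathbb T$, and let a child of $v$ in $C_k$ use $\chi(Z^v)$ as the second input. No input depends on the variables of a block. Hence the system is simple, it satisfies (i), and its density given the signs is
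\begin{equation}\label{eq:density}
\prod_{j=1}^k\bigl(1+\theta h_{j-1}h_j\,\chi(z^{L_j})\bigr).
\end{equation}

Expand the product. Only the empty term and the full term $\gamma\chi(z^L)$ survive averaging over $h_1,\ldots,h_{k-1}$, which proves (ii). The functions $\chi(z^{L'})$, $L'\subseteq L$, are orthonormal. So, given the signs, the mean of $\chi(Z^{L'})$ is the coefficient of $\chi(z^{L'})$ in \eqref{eq:density}. For $L'=L$ this coefficient is $\gamma$. For $L'=L\setminus\{Y\}$ it is zero unless $L_1=\{Y\}$. In that case $k\geq2$ and the coefficient is $\theta^{k-1}h_1$. The sign $h_1$ then lies on an edge at $Y$, so it is not fixed and has mean zero. This proves (iii).
\end{proof}

The response must be a real number. Given an integer-valued label $\Lambda$ and a standard Borel record $Z$, we \emph{encode} them as
\begin{equation}\label{eq:code}
Y=\Lambda+\zeta\,\varphi(Z),
\end{equation}
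where $0<\zeta<1$ and $\varphi$ is a Borel injection into $[0,1]$. A Borel injection has a measurable left inverse, so the children of $Y$ can read $Z$. By Minkowski's inequality, the root mean squared errors of any predictor for $Y$ and for $\Lambda$ differ by at most $\zeta$.

\begin{corollary}\label{cor:needed}
Let $A$, $v$ and $L$ be as in Proposition~\ref{prop:relay}, and let $c>0$. There is a one-environment model with $|Y|\le2$,
\[
\rho_e(L\setminus\{Y\})\le c\qquad\text{and}\qquad\rho_e(P\setminus\{v\})\ge1-c,
\]
in which the equations of $L$ read no node outside $L$.
\end{corollary}

\begin{proof}
Let $Y$ encode $\beta$ and $Z^Y$. Put $X^u=Z^u$ for the other nodes of $L$, and $X^u=0$ outside $L$. Then $\Ex(\beta-\gamma\delta)^2=1-\gamma^2$, while $\beta$ is a uniform sign independent of $X^{P\setminus\{v\}}$. Take $\gamma$ close to $1$ and $\zeta$ close to $0$.
\end{proof}

\subsection{Uniform Optimality}

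\begin{definition}[Uniformly Optimal Set]
A stable set $S$ is \emph{uniformly optimal} if $\rho_e(S)\le\rho_e(S')$ for every stable set $S'$, every model on $(\G,T)$ and every environment $e$.
\end{definition}

\begin{theorem}\label{thm:optimal}
Suppose that a stable set exists, and let $U$ be the union of all stable frontiers. A stable set is uniformly optimal if and only if it contains $U$. Such a set exists if and only if $an(U\cup\{Y\})$ is stable, and then $U$ is itself a stable frontier.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:cover} and \eqref{eq:mono}, $U$ is the union of $B(A)$ over all stable ancestral sets $A$. Let $S\supseteq U$, let $S'$ be stable, and put $A=an(S'\cup\{Y\})$. Proposition~\ref{prop:stable} and Corollary~\ref{cor:regression} give
\[
\rho_e(S)\le R_e(g_A)=\rho_e(A\setminus\{Y\})\le\rho_e(S').
\]
Conversely, if $v\in B(A)\setminus S$ for a stable ancestral $A$, then Corollary~\ref{cor:needed} gives a model in which the stable set $B(A)$ is strictly better than $S$.

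By Proposition~\ref{prop:stable}, a stable superset of $U$ exists if and only if $an(U\cup\{Y\})$ is stable. In that case $U$ lies in some $A_E$. Then $A_E$ contains the core of every stable ancestral set, and \eqref{eq:mono} gives $B(A_E)=U$.
\end{proof}

\begin{example}\label{ex:two}
For $Y\to1\leftrightarrow2$ with $T=\{2\}$, the frontiers are $\emptyset$ and $\{1\}$. The frontier is not unique, but $\{1\}$ is uniformly optimal. For $Y\to1\leftrightarrow3\to2\leftarrow Y$ with $T=\{3\}$, both $\{1\}$ and $\{2,3\}$ are frontiers, and no uniformly optimal set exists.
\end{example}

In contrast to \eqref{eq:unique}, the condition of Theorem~\ref{thm:optimal} is hard to test. The proof adapts the reduction for paths with forbidden pairs \cite{Gabow76}.

\begin{theorem}\label{thm:hard}
Deciding whether a uniformly optimal set exists is coNP-complete. This holds even for acyclic DMGs with one target and no bidirected edge at $Y$.
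\end{theorem}

\begin{proof}
We can test in polynomial time whether any stable set exists. If so, Theorem~\ref{thm:optimal} shows that a negative answer is certified by at most $p$ stable ancestral sets $A_i$ for which $an(\{Y\}\cup\bigcup_iB(A_i))$ is not stable. So the problem is in coNP.

Take a formula in conjunctive normal form with nonempty clauses, one of which we may assume to be $z\vee\neg z$. Create a node for each occurrence of a literal, and nodes $Y$, $w$ and $t$, with $t\to w$ and $T=\{t\}$. Make the occurrences in the first clause children of $Y$. Add bidirected edges between any two occurrences in consecutive clauses, and between $w$ and each occurrence in the last clause. For each pair $\pi=\{x,x'\}$ of complementary occurrences, add nodes $a_\pi,b_\pi$ and edges
\[
a_\pi\to x,\qquad b_\pi\to x',\qquad w\leftrightarrow a_\pi\leftrightarrow b_\pi\leftrightarrow t.
\]
There is at least one such pair, so $V$ is not stable. The set $A'=V\setminus\{w\}$ is ancestral. Its core consists of $Y$ and all occurrences, so $A'$ is stable and $\partial A'=\{w\}$.

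We claim that the formula is satisfiable if and only if $w\in D(A)$ for some stable ancestral $A$. Such an $A$ contains $t$ and an occurrence from each clause. It contains no complementary pair $\pi$, since otherwise $a_\pi,b_\pi\in A$ and $t\in D(A)$. So its occurrences can all be made true. Conversely, given a satisfying assignment, choose a true occurrence in each clause. Let $A$ consist of the ancestors of these nodes, of $w$ and of $Y$. Then $w\in D(A)$. No pair $\pi$ has both $a_\pi$ and $b_\pi$ in $A$, so no link enters $\{t\}\cup\{b_\pi:b_\pi\in A\}$ from the rest of $A$. Hence $A$ is stable.

If the formula is unsatisfiable, \eqref{eq:trap} shows that $U=B(A')$, which is stable. If it is satisfiable, $U$ contains $w$ and all occurrences, so $an(U\cup\{Y\})=V$ is not stable.
\end{proof}

\section{Minimax Blanket in DMGs}

\subsection{Existence and Uniqueness}

We now allow all prediction functions, stable or not. The targets can only matter if the environments make use of them: a model with a single environment may need the whole Markov blanket, by Corollary~\ref{cor:needed}. We therefore ask that targets can be disconnected from their causes. The confounding-removing interventions of \cite{Christiansen22} and the strong interventions of \cite{Kuhne26} serve a similar purpose.

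\begin{definition}[Knockout]
A model is \emph{closed under knockouts} if each $t\in T$ has a private component $\xi^t$ of $\varepsilon$, possibly constant, with the following property. For all $e\in\mathcal E$ and $K\subseteq T$, replacing the equations of the nodes $t\in K$ in $\mathcal S_e$ by $X^t=\xi^t$ gives a member of the model. We denote its environment by $e^K$.
\end{definition}

The model may contain any other interventions on $T$, hard or soft. Since the environment is unobserved, it acts as a hidden common cause of the targets. Let $\G^+$ be $\G$ with a bidirected edge added between any two targets that are not already joined by one. We write $D^+$, $B^+$ and $\partial^+$ for cores, blankets and boundaries in $\G^+$. For a stable ancestral set they agree with $D$, $B$ and $\partial$, because its core has no target.

\begin{definition}[Minimax Blanket]\label{def:minimax}
Let $A_0=an(Y)$. As long as $\partial^+A_i$ contains a node $w_i\notin T$, put $A_{i+1}=A_i\cup an(w_i)$. Let $A^*=A_m$ be the last set. The \emph{minimax blanket} of $Y$ is $M=B^+(A^*)$.
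\end{definition}

In Figure~\ref{fig:intro} we have $A_0=\{Y,4,5\}$, $w_0=2$ and $A^*=V\setminus\{3\}$, with $D^+(A^*)=\{Y,1,2,4,6\}$. The construction resembles the confounded territories of Lee and Bareinboim \cite{Lee18}, which are closures under bidirected edges and descendants and are used to decide where to intervene.

\begin{proposition}\label{prop:least}
The set $A^*$ is the smallest ancestral set $A$ with $\partial^+A\subseteq T$. In particular, $M$ does not depend on the choice of the $w_i$. It can be computed in time linear in the size of $\G$.
\end{proposition}

\begin{proof}
By construction $\partial^+A^*\subseteq T$. Let $A$ be ancestral with $\partial^+A\subseteq T$. Then $A_0\subseteq A$. If $A_i\subseteq A$, the non-target $w_i$ receives a link from $D^+(A_i)\subseteq D^+(A)$, so $w_i\in A$ and $A_{i+1}\subseteq A$.

For the computation, mark $Y$ as \emph{reached} and apply three rules exhaustively. A reached non-target is \emph{kept}. The parents of a kept node are kept. If a node is reached and kept, every node that receives a link from it in $\G^+$ is reached. At the end, the kept nodes form an ancestral set $A$, and the reached nodes form $D^+(A)\cup\partial^+A$, with $\partial^+A\subseteq T$. The corresponding two sets for $A^*$ are closed under the rules, so $A=A^*$. Each edge of $\G$, each SCC and the set $T$ need to be scanned only a bounded number of times.
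\end{proof}

\begin{theorem}\label{thm:main}
Let $\G$ be any DMG and let $T\subseteq P$.
\begin{enumerate}[(i)]
\item In every model closed under knockouts, for each $f\in\F_P$ there is a $g\in\F_M$ with $\sup_eR_e(g)\le\sup_eR_e(f)$.
\item For each $v\in M$ there is a model closed under knockouts in which $\rho(P\setminus\{v\})>\rho(P)$. It has finitely many environments, nonrandom intervention variables and a bounded response.
\end{enumerate}
Consequently, $\rho(S)=\rho(P)$ holds in all models closed under knockouts if and only if $S\supseteq M$.
\end{theorem}

The difficulty in (ii) is that a knockout can destroy the information carried by $v$, and the worst case would then not involve $v$. We prevent this by making every such knockout release other information about $Y$ at one of the nodes $w_i$, or else make $Y$ easy to predict.

\begin{proof}
(i) Put $K=T\setminus A^*$ and $D=D^+(A^*)$, and consider the solved forms of the SCMs $\mathcal S_{e^K}$, $e\in\mathcal E$. The set $D$ is a union of SCCs. A node outside $D$ that is a child of $Y$, or is joined to $D$ by a bidirected edge, lies in $\partial^+A^*\subseteq K$ and is knocked out. Hence no equation outside $D$ reads $Y$ or shares a component of $\varepsilon$ with an equation in $D$. We apply Proposition~\ref{prop:kernel} with $N=M$ in one of two ways.

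Suppose that $D\cap T=\emptyset$. Take $W_1=D$ and $W_2=V\setminus D$, and include $I_e$ in $\eta_2$. As in Corollary~\ref{cor:regression}, we obtain a single $g\in\F_M$ with $R_{e^K}(g)=\rho_{e^K}(P)\le R_{e^K}(f)$ for all $e$.

Suppose that $D\cap T\neq\emptyset$. The targets are pairwise linked in $\G^+$, so $T\setminus K\subseteq D$. The equations outside $D$ are therefore the same in all environments $e^K$. Take $W_1=V\setminus D$ and $W_2=D$, and again include $I_e$ in $\eta_2$. We obtain a kernel $\kappa(\cdot\mid X^M)$ that is the law of $X^{V\setminus D}$ given $(X^M,Y)$ in every $e^K$. As in the Rao--Blackwell theorem, put
\[
g(x^M)=\int f(x^{D\setminus\{Y\}},x')\,\kappa(dx'\mid x^M)
\]
where the integrand is square integrable, and $g=0$ elsewhere. The conditional risk of $f$ given $(X^M,Y)$ is at least $(Y-g(X^M))^2$, by Jensen's inequality in the first case and because it is infinite in the second. So again $R_{e^K}(g)\le R_{e^K}(f)$ for all $e$.

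The set $A^*$ is ancestral and disjoint from $K$. Hence $X^{A^*}$, which includes $(X^M,Y)$, has the same law under $e$ and $e^K$. In both cases we conclude that
\[
R_e(g)=R_{e^K}(g)\le R_{e^K}(f)\le\sup_{e'}R_{e'}(f).
\]

(ii) \emph{The model.} Take $A_0,\ldots,A_m$ and $w_0,\ldots,w_{m-1}$ from Definition~\ref{def:minimax}, and put $w_m=v$. For $i=0,\ldots,m$, take a relay for $(A_i,w_i)$ in the graph $\G^+$, with $\gamma=1/2$ and with its own noises and signs. Denote its parts by $L_i$, $Z_i^u$, $\beta_i$ and $\delta_i$. Note that $L_i\subseteq A_i\cup\{w_i\}$ and $L_m\subseteq A_m$.

The signs on the added edges of $\G^+$ are read only by targets, and we let the environment supply them. Thus an environment is a pair $e=(\iota,K)$, where $I_e=\iota$ lists the values of these signs and $K\subseteq T$. A node in $K$ takes a special value $\dagger$. Every other node $u$ computes a record, which consists of its relay variables $Z_i^u$ and of bits $F_1^u,\ldots,F_p^u$. The bit $F_j^u$ equals $1$ if and only if some parent of $u$ has the value $\dagger$ or, for $j>1$, has its bit $F_{j-1}$ equal to $1$. A relay variable that would be read from a node with value $\dagger$ is taken to be $0$. A shortest directed path from $K$ to $u$ has at most $p$ edges, so
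\begin{equation}\label{eq:alarm}
F_p^u=1\iff K\cap an(u)\neq\emptyset\qquad(u\notin K).
\end{equation}

The value of a predictor outside $K$ is its record, with one exception. For $i<m$, the node $w_i$ reports $0$ in place of $Z_i^{w_i}$ unless $F_p^{w_i}=1$. This affects no other equation, by Proposition~\ref{prop:relay}(i). The response draws a private uniform index $J\in\{0,\ldots,m\}$ and forms the label
\[
\Lambda=\beta_J\ \text{ if }F_p^Y=0,\qquad\Lambda=0\ \text{ if }F_p^Y=1.
\]
It encodes $\Lambda$ and its record by \eqref{eq:code}.

Every equation respects $\G$. Each of these SCMs is simple, because the bits are determined successively in $j$ and the relays are simple. The model is closed under knockouts, with $\xi^t=\dagger$.

\emph{Prediction with all predictors.} The set $K$ can be read from $X$. If $K$ meets $A_0$, then $\Lambda=0$ by \eqref{eq:alarm}, and we predict $f=0$. Otherwise, let $i$ be the largest index with $K\cap A_i=\emptyset$. If $i<m$, then $K$ meets $an(w_i)$ but does not contain the non-target $w_i$, so $w_i$ reports $Z_i^{w_i}$. Whether or not $i<m$, we have $L_i\cap K=\emptyset$. Thus relay $i$ is intact and $\delta_i$ can be read from $X$. We predict $f=\lambda\delta_i$, where $\lambda=1/(2m+2)$.

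In a fixed environment the relays are independent. The added edges are not incident to $Y$, so Proposition~\ref{prop:relay}(iii) gives
\[
\Ex_e[\Lambda\delta_i]=\frac1{m+1}\Bigl(\Ex_e[\beta_i\delta_i]+\sum_{j\neq i}\Ex_e[\beta_j]\,\Ex_e[\delta_i]\Bigr)=\lambda.
\]
We have therefore defined one function $f$ with $\Ex_e(\Lambda-f(X))^2\le1-\lambda^2$ in every environment.

\emph{Prediction without $v$.} Mix the environments $(\iota,\emptyset)$ with $\iota$ uniform. Then all bits are zero, and the relays are independent with the densities of Proposition~\ref{prop:relay}(ii). The vector $X^{P\setminus\{v\}}$ is a function of the variables $Z_i^u$ with $u\in L_i\setminus\{Y,w_i\}$ and $0\le i\le m$. Hence $\Lambda$ is a uniform sign independent of $X^{P\setminus\{v\}}$. Every $g\in\F_{P\setminus\{v\}}$ thus has $\Ex(\Lambda-g(X))^2\ge1$ under the mixture, and so in at least one environment. For small $\zeta$,
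\[
\sqrt{\rho(P)}\le\sqrt{1-\lambda^2}+\zeta<1-\zeta\le\sqrt{\rho(P\setminus\{v\})}.
\]
This proves (ii). The last assertion follows because $\rho(S)$ is nonincreasing in $S$.
\end{proof}

\subsection{Stability of the Minimax Blanket}

We can now decide when a restriction to stable sets costs nothing in the worst case. Let $Q$ be the set of nodes that can be reached from $Y$ by links of $\G$ without visiting a target.

\begin{theorem}\label{thm:stable}
The following are equivalent.
\begin{enumerate}[(i)]
\item Some stable set attains the minimax risk in every model closed under knockouts.
\item The minimax blanket $M$ is stable.
\item No target that receives a link from $Q$ is an ancestor of $Q$.
\end{enumerate}
If they hold, then $M=(Q\cup pa(Q))\setminus\{Y\}$ is a stable frontier that contains all others, and the regression function $g_{A^*}$ is minimax in every model closed under knockouts. If they fail, then for every stable set $S$ and every $c>0$ there is a model closed under knockouts with $|Y|\le2$, $\rho(P)\le c$ and $\rho(S)\ge1-c$. These two bounds persist when arbitrary further interventions on $T$ are added to the model.
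\end{theorem}

\begin{proof}
We first show that (iii) holds if and only if $A^*$ is stable. Assume (iii) and let $A=an(Q)$. Every link from $Q$ ends in $Q$ or at a target outside $A$. So $D(A)=Q$, the set $A$ is stable, and $\partial^+A=\partial A\subseteq T$. By Proposition~\ref{prop:least}, $A^*\subseteq A$, and $A^*$ is stable. Conversely, let $A^*$ be stable. Then $D(A^*)$ has no target, and every link that leaves it ends at a target outside $A^*$. Hence $Q=D(A^*)$, and (iii) follows from $an(Q)\subseteq A^*$.

Suppose that $A^*$ is stable. Then $M=B(A^*)$ has the stated form and is stable by Proposition~\ref{prop:stable}. This gives (ii), and (ii) implies (i) by Theorem~\ref{thm:main}. The function $g_{A^*}$ is optimal in $\F_M$ in each environment, so it is minimax by Theorem~\ref{thm:main}(i). The core of any stable ancestral set $A$ avoids $\partial A^*\subseteq T$, so $B(A)\subseteq M$ by \eqref{eq:trap}. Thus $M=U$, which is a frontier by Theorem~\ref{thm:optimal}.

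Suppose that $A^*$ is not stable. Let $S$ be stable, so that $A=an(S\cup\{Y\})$ is stable and cannot contain $A^*$. By Proposition~\ref{prop:least}, $\partial A=\partial^+A$ contains a non-target $w$, and $w\notin S$. Take the model of Corollary~\ref{cor:needed} for $(A,w)$. Its set $L\subseteq D(A)\cup\{w\}$ has no target. So all targets equal $0$, and the model is closed under knockouts. No intervention on $T$ changes the law of $X^L$, so $\rho(P)\le c$ in every extension of the model. The original environment ensures $\rho(S)\ge1-c$. In particular, (i) fails.
\end{proof}

\begin{example}
In a DAG, $Q=\{Y\}\cup(ch(Y)\setminus T)$. Condition (iii) then says that no intervened child of $Y$ is an ancestor of a child that is not intervened on, which is the condition of \cite{Liu23}. In Figure~\ref{fig:intro} the frontier is unique, but (iii) fails because of the edge $X^1\to X^2$. In the first graph of Example~\ref{ex:two} the frontier is not unique, but (iii) holds. So neither uniqueness of the frontier nor its worst-case optimality implies the other.
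\end{example}

\section{Discussion}

With hidden variables and cycles, a stable frontier may be the only frontier, the best stable set, or a minimax set. We have given an exact graphical criterion for each property. The first and the third can be tested efficiently and each implies the second, whose test is coNP-complete. The minimax blanket is available whether or not any of them holds, and even when no stable set exists.

The necessity statements refer to the nonparametric class of Setting~\ref{setting}. In a smaller class, such as linear models, or for one fixed family of interventions, a proper subset of $M$ may suffice. When $M$ is not stable, Theorem~\ref{thm:main} says which predictors to use, but the best function of them depends on the family of interventions. We have also taken the graph as known. Estimating $M$ and a minimax function from a few observed environments remains open.

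\end{document}
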